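# Matching one period at a time: minimax-optimal bias when parallel trends does not hold

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluations often match on pre-treatment outcomes before a Difference in Differences (DiD) analysis. These outcomes measure latent confounders with noise, so even a perfect match on $T$ periods leaves a bias of order $1/T$ and can be worse than no match. We show that this cost comes from matching on all periods *at once*. Instead, match on the first period, re-match the resulting controls on the second, and continue without looking back. In the one-factor model of Ham and Miratrix, each period then multiplies the bias by one minus its reliability, and a DiD version is never more biased than DiD matched on covariates alone. Our main theorem allows an unknown number of factors, non-Gaussian outcomes, serially dependent errors and imperfect matches. If error dependence decays like $j^{-p}$ at lag $j$, with $p>1$, the estimation error with $n$ units per group is of order $n^{-1/2}+T^{-p}$. No estimator has a better worst-case rate. Under geometric decay, order $\log n$ periods are necessary and sufficient for root-$n$ inference. The procedure uses positive weights and needs no estimate of the factors, their number, or the error process.

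## 1 Introduction

Schools that lose a principal differ from schools that keep one, often in ways that no data set records. If those differences matter more in some years than in others, parallel trends fails and DiD is biased. A common response is to choose comparison schools with similar past achievement, as Bartanen, Grissom and Rogers (2019) do.

Ham and Miratrix (2022) quantified the consequences in a linear Gaussian model. Matching on past outcomes removes a share of the latent imbalance equal to the reliability of those outcomes. It also selects controls with unusual past errors, and these controls later regress to the mean. The analyst must therefore weigh reliability against the failure of parallel trends, although neither is directly observed. More periods help only slowly, since the remaining bias has order $1/T$.

Related work falls into three groups. The first studies this trade-off for matched DiD (Chabé-Ferret, 2017; Daw and Hatfield, 2018; Ge and Ham, 2025).

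The second studies long histories. For synthetic control, Arkhangelsky and Hirshberg (2023) obtain an approximation error of order $1/T$ with strong factors. Wang and Xu (2026) report a bias from balancing on estimated loadings that roughly halves when the history doubles. Deaner, Hsiang and Zeleneev (2026) obtain root-$n$ inference with one latent factor when $T\gg\sqrt n\log n$. These papers allow features that we restrict, namely selection on past shocks or nonlinear factors.

The third group uses some periods as instruments for others (Holtz-Eakin, Newey and Rosen, 1988; Imbens, Kallus and Mao, 2021). This removes the bias at fixed $T$ when errors are exactly uncorrelated beyond a known lag. Under the dependence we allow, the effect need not be point identified for any $T$.

We show that the $1/T$ barrier is not a limit of matching. It disappears when the periods are matched one after another, which we call *sequential matching* (Section 3). In the Ham–Miratrix model, the signal-to-noise ratios $\nu_t$ of the periods then compound: the bias is divided by $\prod_t(1+\nu_t)$ instead of $1+\sum_t\nu_t$ (Section 4). In general, the bias fades at the pace of the errors' memory (Section 5). The resulting estimator is minimax optimal, up to the constant in the exponent when memory is geometric, and it supports confidence intervals (Section 6). To our knowledge, no earlier result gives such a guarantee for a matching or balancing method. Section 7 returns to principal turnover.

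The algorithm is built from classical parts. It is one pass of raking (Deming and Stephan, 1940; Csiszár, 1975), and iterating it to convergence would give entropy balancing (Hainmueller, 2012). Its linear form is the Kaczmarz algorithm, studied for stationary sequences by Kwapień and Mycielski (2001). Our proof borrows the energy and persistent-excitation ideas of adaptive control (Anderson et al., 1986). Its conclusion is a nonlinear relative of Jaffard's (1990) theorem that off-diagonal decay survives matrix inversion. Beyhum et al. (2026) obtain infinite-order bias reduction in panels by a different route, which requires a specified likelihood.

## 2 Motivating Example: Meeting a Proficiency Target

Suppose a school meets a proficiency target independently each year with an unobserved probability $\theta$. Let $\theta$ be uniform on $[0,1]$ among controls and have density $2\theta$ among treated schools. Absent treatment, the treated success rate is $2/3$.

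A control with $S$ successes in $T$ years succeeds next year with probability $(S+1)/(T+2)$. Exact matching on the entire history therefore has bias
$$\frac23-\frac{2T/3+1}{T+2}=\frac1{3(T+2)}. \tag{1}$$

Now reweight the controls so that their success rate is $2/3$ in the first year. Starting from those weights, do the same for the second year, and continue. Each step is an exact match on one binary variable. The final weights no longer balance the early years. Yet Theorem 5.1 shows that their bias is exponentially small in $T$.

## 3 A Working Model for Sequential Matching

### 3.1 Selection on Latent Traits

Periods $t=0,\dots,T-1$ precede treatment and period $T$ follows it. Let $P_1$ and $P_0$ be the distributions of treated and control units. We write $PV$ for the mean of $V$ under $P$, and $|\cdot|$ for the Euclidean or operator norm. The estimand is $\tau=P_1\{Y_T(1)-Y_T(0)\}$.

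For $t<T$, let $W_t$ be the vector matched on in period $t$. It may be the outcome $Y_t$, the pair $(Y_t,X)$ with baseline covariates $X$, or indicators of all but one category of a coarsened outcome. Put $W_T=Y_T(0)$ and $\mu_t=P_1W_t$.

**Assumption 1 (Selection).** There is a unit-level variable $U$ such that the distribution of $(W_0,\dots,W_T)$ given $U$ is the same in both groups.

As in Ham and Miratrix, treatment depends on a unit's traits and not on its transitory shocks.

### 3.2 Sequential Matching and DiD

Start from $Q_0=P_0$. For $t=0,\dots,T-1$, define
$$dQ_{t+1}\propto e^{a_t^\top W_t}\,dQ_t,\qquad\text{with $a_t$ chosen so that } Q_{t+1}W_t=\mu_t. \tag{2}$$
For category indicators, this step is exact matching on the category. If $P_1$ and $P_0$ are Gaussian with a common covariance, it is perfect matching on $W_t$, because the required density ratio is log-linear.

The population versions of our two estimators are
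$$\tau_{\rm seq}=P_1Y_T-Q_TY_T,\qquad \tau_{\rm seqDiD}=P_1(Y_T-Y_{T-1})-Q_{T-1}(Y_T-Y_{T-1}).$$
The second keeps the last pre-treatment period out of the match and uses it as the DiD baseline.

The procedure has a basic guarantee that needs no factor structure. Write KL for Kullback–Leibler divergence and $P^U$ for the marginal distribution of $U$.

**Lemma 3.1 (Latent imbalance does not grow).** Suppose Assumption 1 holds, $K=\mathrm{KL}(P_1^U\|P_0^U)<\infty$, $|W_t|\le M$, and the matches (2) exist. Then
$$\mathrm{KL}(P_1^U\|Q_t^U)\le K\quad\text{for all }t,\qquad \sum_{t<T}|\mu_t-Q_tW_t|^2\le 2M^2K .$$
If the $W_t$ are independent given $U$, then $\mathrm{KL}(P_1^U\|Q_t^U)$ is nonincreasing in $t$.

The proof, in Appendix A, is the classical one. For independent categorical outcomes, (2) acts on the distribution of $U$ as the ordered-subsets EM algorithm (Vardi, Shepp and Kaufman, 1985; Hudson and Larkin, 1994). Here it runs without knowledge of the measurement model.

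## 4 The Biases of the Estimators

We begin with the model of Ham and Miratrix:
$$Y_t(0)=\beta_{0,t}+\beta_{\theta,t}\theta+\beta_{x,t}^\top X+\epsilon_t. \tag{3}$$
The latent confounder $\theta$ is scalar, and $(\theta,X)$ is nondegenerate Gaussian in each group with a common covariance. The errors are i.i.d. $N(0,\sigma_E^2)$ and independent of $(\theta,X)$ and of treatment.

Let $\tilde\delta$ be the gap in the mean of $\theta$ that remains after matching on $X$. Let $\tilde\sigma^2$ be the within-group variance of $\theta$ given $X$. Period $t$ has signal-to-noise ratio $\nu_t=\beta_{\theta,t}^2\tilde\sigma^2/\sigma_E^2$ and reliability $r_t=\nu_t/(1+\nu_t)$. Their Theorems 4.1 and 5.1 give the biases of the two usual choices:
$$\underbrace{(\beta_{\theta,T}-\beta_{\theta,T-1})\,\tilde\delta}_{\text{two-period DiD matched on }X},\qquad\qquad \underbrace{\frac{\beta_{\theta,T}\,\tilde\delta}{1+\sum_{t<T}\nu_t}}_{\text{matched on $X$ and all periods at once}}. \tag{4}$$

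**Theorem 4.1 (Bias of sequential matching).** Under (3), with $W_t=(Y_t,X)$,
$$\tau_{\rm seqDiD}-\tau=(\beta_{\theta,T}-\beta_{\theta,T-1})\,\tilde\delta\prod_{t<T-1}(1-r_t),\qquad \tau_{\rm seq}-\tau=\frac{\beta_{\theta,T}\,\tilde\delta}{\prod_{t<T}(1+\nu_t)}.$$
The second moment of the weights $dQ_T/dP_0$ is at most $\exp\{\tilde\delta^2/(2\tilde\sigma^2)\}$ times that of the infeasible weights that match on $(\theta,X)$.

The proof is in Appendix A.

### 4.1 Why the Order of Matching Matters

In (3), the control regression of $Y_T$ on the pre-treatment variables is linear. Any weights built from those variables that balance all their means therefore have the second bias in (4). A perfect pre-treatment fit forces that bias.

Sequential matching gives up the perfect fit. The step for period $t$ closes the gap partly through $\theta$ and partly through $\epsilon_t$. The next period has a fresh error, so the whole remaining gap in $\theta$ is visible again and a further share is removed. The final gap in $Y_t$ is $\beta_{\theta,t}(e_T-e_{t+1})$, where $e_t$ is the latent gap after $t$ steps. Thus the early periods end up over-matched.

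### 4.2 Takeaways

For every parameter value, each estimator in (4) has a sequential counterpart with no larger absolute bias. In particular, $\tau_{\rm seqDiD}$ is unbiased when parallel trends holds given $X$. When it fails, every informative period removes a further fraction of the DiD bias. There is no reliability threshold below which this match does harm.

## 5 Serial Dependence and Multivariate Confounders

Theorem 4.1 relies on each period having a fresh error. With serial dependence, the imbalance created in past errors spills into later periods. With non-Gaussian outcomes, each step also changes the covariances that govern later steps. We now allow both. Fix $M\ge1$ and an integer $L\ge1$.

**Assumption 2 (Factors).** For some vector $\theta=\theta(U)$ and all $t\le T$,
$$W_t=\alpha_t+B_t\theta+\epsilon_t,\qquad E[\epsilon_t\mid U]=0,\qquad |B_t|\le M.$$
For $L\le m\le T$,
$$\sum_{t=m-L}^{m-1}B_t^\top B_t\succeq I/M. \tag{5}$$

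The loadings $B_t$ need not be stable or smooth. Condition (5) says that every direction of $\theta$ is visible in each run of $L$ periods. Observed covariates may be coordinates of $\theta$ that are measured without error.

For a sequence $a=(a_s)$, let $P^a$ denote $P_0$ reweighted in proportion to $\exp(\sum_s a_s^\top W_s)$.

**Assumption 3 (Fading memory).** For $t\le T$ and every $a=(a_0,\dots,a_{t-1})$,
$$\big|P^a[\epsilon_t\mid U]\big|\le\sum_{s<t}\gamma(t-s)\,|a_s|.$$
Here either $\gamma(j)=M(1+j)^{-p}$ with $p>1$, or $\gamma(j)=M\rho^j$ with $0<\rho<1$.

For Gaussian errors independent of $U$, this says exactly that $|\mathrm{Cov}(\epsilon_t,\epsilon_s)|\le\gamma(t-s)$. Appendix B verifies it for bounded mixing outcomes and for moving averages. Stationarity is not required.

**Assumption 4 (Regularity).** One of the following holds.

- *Gaussian case.* $U=\theta$ is Gaussian in each group with a common covariance. The errors are jointly Gaussian and independent of $\theta$. The covariance matrices of $\theta$ and of each $W_t$, $t<T$, have eigenvalues in $[1/M,M]$.
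- *Bounded case.* The variables $\theta,W_0,\dots,W_T$ and $Y_T(1)$ have norm at most $M$, and $\mathrm{KL}(P_1^U\|P_0^U)\le M$. Under $P_1$, the covariance matrices of $\theta$ and of each $W_t$, $t<T$, are at least $I/M$.

The bounded case imposes no parametric form on the confounders, the errors or the selection mechanism. It includes the example of Section 2.

Write $e_t=P_1\theta-Q_t\theta$ for the latent gap and $\delta=e_0$ for its initial value. From now on, $c$, $c_0$ and $C$ denote positive constants that depend only on $M$, $L$, and $p$ or $\rho$. Define
$$\psi(j)=(1+j)^{-p}\ \text{ under polynomial memory},\qquad \psi(j)=e^{-cj}\ \text{ under geometric memory},$$
where the exponent is fixed in Appendix C.3.

**Theorem 5.1 (The bias fades with the memory of the errors).** Suppose Assumptions 1–4 hold.

(a) The matches (2) exist, and
$$|e_T|+|\tau_{\rm seq}-\tau|\le C\,\psi(T)\,|\delta|.$$

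(b) More generally, define $Q_t$ from arbitrary coefficients $a_t$. Let $z_t=|Q_{t+1}W_t-\mu_t|$ be the mismatch left by step $t<T$, and let $z_T=0$. In the bounded case, assume $\sum_tz_t\le c_0$. Put
$$\Psi_t=\psi(t)|\delta|+\sum_{s\le t}\psi(t-s)z_s.$$
Then $|a_t|\le C\Psi_t$ for $t<T$, $|e_t|\le C\Psi_t$ for $t\le T$, and $|\tau_{\rm seq}-\tau|\le C\Psi_T$.

The proof is in Appendix C. Since $\psi(T)=o(1/T)$, part (a) improves on the order in (1) and (4). Part (b) shows that the effect of a poor match also fades.

Condition (5) may fail in some windows when the loadings are random. Under geometric memory, the number of informative windows is what matters.

**Proposition 5.2 (Occasionally informative periods).** Assume geometric memory and Assumptions 1–4, except that (5) holds only for $G$ values of $m\in\{L,\dots,T-1\}$. Then
$$|\tau_{\rm seq}-\tau|\le C\sqrt T\,e^{-cG}|\delta|.$$

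For bounded stationary ergodic loadings with $E[B_t^\top B_t]$ positive definite, the ergodic theorem gives an $L$ for which $G/T$ has a positive limit almost surely. The bias is then again exponentially small.

## 6 Determining How to Match

We now observe $n\ge3$ independent units from each group.

**Guideline 1 (Match once per period, in chronological order).** Keep at most the last $\lfloor\sqrt n/\log n\rfloor$ pre-treatment periods, and give the controls equal weights. For each period in turn, multiply the weights by $\exp(\hat a_t^\top W_{i,t})$ and renormalize. Choose $\hat a_t$ so that the weighted control mean of $W_t$ equals the treated mean, and set $\hat a_t=0$ if this is impossible. Do not return to earlier periods. Let $\hat\tau$ be the treated mean of $Y_T$ minus the weighted control mean.

The procedure does not use $M$, $L$, $\gamma$ or the number of factors. Its weights do not depend on post-treatment data. Let $\mathcal M$ be the class of models satisfying Assumptions 1–3 and the bounded case of Assumption 4.

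**Theorem 6.1 (Minimax optimality).** We have
$$\sup_{\mathcal M}E|\hat\tau-\tau|\le C\{n^{-1/2}+\psi(T)\}.$$
If $M\ge18$, every estimator $\tilde\tau$ based on the observed data satisfies
$$\sup_{\mathcal M}E|\tilde\tau-\tau|\ge c\{n^{-1/2}+\gamma(T)\}.$$

The proof is in Appendix D. Under polynomial memory, the minimax rate is $n^{-1/2}+T^{-p}$, and order $n^{1/(2p)}$ periods are necessary and sufficient for root-$n$ accuracy. Under geometric memory, order $\log n$ periods are necessary and sufficient. By (1), perfect matching on the whole history needs order $\sqrt n$ periods in either class.

**Theorem 6.2 (Inference).** Consider any sequence of models in $\mathcal M$ with $\sqrt n\,\psi(T/2)\to0$. Suppose the residual variance in the treated linear regression of $Y_T(1)$ on $W_0,\dots,W_{T-1}$ is at least $1/M$. Then there are numbers $\sigma_n\in[c,C]$ such that
$$\sqrt n\,(\hat\tau-\tau)/\sigma_n\xrightarrow{d}N(0,1).$$

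The proof is in Appendix E. An interval can be formed without estimating $\sigma_n$ directly. Split each group into a fixed number $J\ge2$ of equal parts and compute one estimate from each pair of parts. These estimates are i.i.d. and asymptotically normal about $\tau$. The usual $t$ interval with $J-1$ degrees of freedom therefore has asymptotically correct coverage.

## 7 Application: Principal Turnover

We insert the Missouri estimates of Ham and Miratrix (2022, Section 7) into Theorem 4.1. This illustrates the formulas and is not a reanalysis of the data.

With $\tilde\sigma=1$, they report $\tilde\delta=-0.11$, slopes of $0.54$ before treatment and $0.58$ after, and a joint reliability of $0.937$ for six periods. If the six periods are equally informative, each has reliability about $0.71$.

| Design | Implied absolute bias |
|---|---|
| DiD matched on $X$ | 0.0044 |
| Matched on $X$ and six periods at once | 0.0040 |
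| Sequential matching on six periods | 0.00004 |
| Sequential matching on five periods, then DiD | 0.00001 |

The two usual designs nearly tie, which agrees with the close decision those authors report. Sequential matching reduces the implied bias more than a hundredfold. The second moment of its weights is at most about $0.6\%$ above that of matching on $(\theta,X)$ directly.

## 8 Concluding Remarks

When selection acts through latent factors, matching need not leave a bias of order $1/T$. Matching in chronological order reduces the bias to the level set by the memory of the errors, and no estimator can improve on that level in the sense of Theorem 6.1. One practical consequence is that a perfect pre-treatment fit need not indicate the less biased design.

The results have limits. Assumption 1 excludes selection on transitory shocks, which may matter for principal turnover. Condition (5) excludes very weak factors and factors that first appear after treatment. Under geometric memory, our upper and lower bounds have different constants in the exponent. Finally, we prove optimal rates but do not claim that the asymptotic variance is the smallest possible.

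## Appendix A: Proofs of Lemma 3.1 and Theorem 4.1

For arbitrary coefficients, define $g_t=-\log Q_te^{a_t^\top(W_t-\mu_t)}$. Then
$$\log\frac{dQ_{t+1}}{dQ_t}=a_t^\top(W_t-\mu_t)+g_t .$$
By Assumption 1, $\mathrm{KL}(P_1\|P_0)=K$ on $(U,W_0,\dots,W_T)$. Taking means under $P_1$ gives
$$\mathrm{KL}(P_1\|Q_t)=K-\sum_{s<t}g_s. \tag{6}$$

*Proof of Lemma 3.1.* For an exact match, $g_t=\mathrm{KL}(Q_{t+1}\|Q_t)\ge0$. Passing to a marginal cannot increase KL, so (6) gives the first claim and $\sum_t g_t\le K$. Pinsker's inequality gives $|Q_{t+1}W_t-Q_tW_t|^2\le2M^2g_t$, which proves the second claim.

Under conditional independence, earlier steps do not alter the distribution of $W_t$ given $U$. Hence $dQ_{t+1}^U/dQ_t^U=E[dQ_{t+1}/dQ_t\mid U]$. By Jensen's inequality, its logarithm has $P_1$-mean at least $g_t\ge0$. ∎

*Proof of Theorem 4.1.* Matching first on $X$ does not change $Q_1$. We may therefore start with $X$ balanced and latent gap $e_0=\tilde\delta$. Let $\tilde\theta$ be the control residual of $\theta$ on $X$, and put $\tilde Y_t=\beta_{\theta,t}\tilde\theta+\epsilon_t$.

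Tilting a Gaussian distribution by $e^{a\tilde Y_t}$ preserves covariances and adds $a\,\mathrm{Cov}(V,\tilde Y_t)$ to the mean of any coordinate $V$. It keeps $X$ and all later errors balanced. Thus the gap in $Y_t$ before step $t$ is $\beta_{\theta,t}e_t$, and the step is this tilt with
$$a_t=\frac{\beta_{\theta,t}e_t}{\beta_{\theta,t}^2\tilde\sigma^2+\sigma_E^2},\qquad e_{t+1}=e_t-a_t\beta_{\theta,t}\tilde\sigma^2=(1-r_t)e_t.$$
The two biases are $(\beta_{\theta,T}-\beta_{\theta,T-1})e_{T-1}$ and $\beta_{\theta,T}e_T$, as claimed.

A lognormal weight with mean one has second moment equal to the exponential of the variance of its logarithm. Apart from a common term for $X$, this variance is $\tilde\delta^2/\tilde\sigma^2$ for the infeasible weights. For ours it is $(\tilde\delta-e_T)^2/\tilde\sigma^2+\sigma_E^2\sum_ta_t^2$. Now $(\tilde\delta-e_T)^2\le\tilde\delta^2$ and
$$\sigma_E^2a_t^2=\frac{r_t(1-r_t)e_t^2}{\tilde\sigma^2}\le\frac{e_t^2-e_{t+1}^2}{2\tilde\sigma^2}.$$
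Summing over $t$ completes the proof. ∎

## Appendix B: Sufficient Conditions for Assumption 3

All calculations here are conditional on $U$.

*Gaussian errors.* The tilted mean of $\epsilon_t$ is $\sum_{s<t}\mathrm{Cov}(\epsilon_t,\epsilon_s)a_s$. This gives the equivalence stated in Section 5.

*Bounded mixing outcomes.* Suppose $|W_s|\le M$ and $|E[\epsilon_t\mid U,W_0,\dots,W_s]|\le\gamma(t-s)/M$ for $s<t$. Introduce the coefficients in order, moving the $s$th along $ua_s$ for $0\le u\le1$. The derivative of the mean of $\epsilon_t$ is its covariance with $a_s^\top W_s$. The tilt involves only periods up to $s$, so in this covariance $\epsilon_t$ may be replaced by its conditional mean above. The derivative is therefore at most $\gamma(t-s)|a_s|$ in norm. This covers independent periods and finite Markov chains with transition probabilities bounded away from zero.

*Moving averages.* Suppose $\epsilon_t=\sum_{k\le t}b_{t,k}\xi_k$, where the $\xi_k$ are independent, centered and bounded by one. Suppose $|b_{t,k}|\le\gamma_0(t-k)$ for a nonincreasing summable $\gamma_0$. Tilting preserves independence and shifts the mean of $\xi_k$ by at most $\sum_{s\ge k}\gamma_0(s-k)|a_s|$. Since $\gamma_0(t-k)\le\gamma_0(t-s)$ for $k\le s$, the assumption holds whenever $\gamma(j)\ge\gamma_0(j)\sum_i\gamma_0(i)$.

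## Appendix C: Proofs of Theorem 5.1 and Proposition 5.2

Write $x_t=|a_t|$ and $y_t=|e_t|$. We show that the adjustment made after any date is controlled by the latent gap at that date, plus spillover from earlier errors. The latent gap is in turn controlled by recent adjustments. Together these bounds give a renewal inequality.

### C.1 A Single Step

**Lemma C.1.** Suppose $|V|\le M$, $\mathrm{Cov}_{P_1}(V)\succeq I/M$ and $\mathrm{KL}(P_1\|Q)\le M+1$. Let $H(k)=\log Qe^{k^\top(V-P_1V)}$. There are constants $b,R,c>0$, depending only on $M$, such that
$$k^\top\nabla H(k)\ge H(k)\ge b|k|/2\quad\text{for }|k|\ge R,\qquad \nabla^2H(k)\succeq cI\quad\text{for }|k|\le R.$$

*Proof.* For a unit vector $u$, let $\xi=u^\top(V-P_1V)$. Under $P_1$ it is centered, bounded by $2M$, and has variance at least $1/M$. Hence $P_1\xi_+\ge1/(4M^2)$, so the event $D=\{\xi\ge1/(8M^2)\}$ has $P_1(D)\ge1/(16M^3)$.

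Reducing KL to the indicator of $D$ gives $M+1\ge P_1(D)\log\{1/Q(D)\}-\log2$. With $b=\exp\{-16M^3(M+2)\}$, it follows that $Q(\xi\ge b)\ge b$ for every $u$.

Therefore $H(k)\ge b|k|+\log b$. Take $R=2b^{-1}\log(1/b)$. Convexity and $H(0)=0$ give the first claim. For $|k|\le R$, the tilted distribution puts mass at least $be^{-2MR}$ on each of $\{\xi\ge b\}$ and $\{\xi\le-b\}$. The variance of $\xi$ under it is thus at least $b^3e^{-2MR}$. ∎

In the bounded case, take $c_0=\min(b/4,1/R)$. We claim that
$$\mathrm{KL}(P_1\|Q_t)\le M+1\quad(t\le T),\qquad x_t<R\quad(t<T). \tag{7}$$
Suppose the first bound holds up to $t$, and apply the lemma with $Q=Q_t$ and $V=W_t$. Since $|\nabla H(a_t)|=z_t<b/2$, we have $x_t<R$. Strong convexity gives
$$g_t=H(0)-H(a_t)\ge cx_t^2-x_tz_t. \tag{8}$$
By (6), $\mathrm{KL}(P_1\|Q_{t+1})\le M+R\sum_sz_s\le M+1$. This proves (7) by induction. The lemma also shows that $H$ has a minimizer, so an exact match is available at every step.

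Next take $V=\theta$ and $Q=Q_m$. The minimizer of $H$ lies in the ball of radius $R$, and $\nabla H(0)=-e_m$. Hence
$$\log Q_me^{k^\top(\theta-P_1\theta)}\ge-Cy_m^2\quad\text{for all }k. \tag{9}$$
Finally, the derivative of a mean along a tilt is a covariance, so
$$|e_{t+1}-e_t|+|Q_{t+1}W_t-Q_tW_t|\le Cx_t. \tag{10}$$

In the Gaussian case, each $H$ is quadratic with Hessian between $I/M$ and $MI$, and tilting preserves covariances. Exact matches therefore exist, and (8)–(10) hold with no restriction on $z$. The rest of the proof covers both cases.

### C.2 Two Inequalities

Fix $0\le m\le N<T$ and put $k=\sum_{t=m}^NB_t^\top a_t$. The normalizing constants telescope, and $W_t-\mu_t=B_t(\theta-P_1\theta)+\epsilon_t$. Thus
$$\sum_{t=m}^Ng_t=-\log Q_m\exp\Big\{k^\top(\theta-P_1\theta)+\sum_{t=m}^Na_t^\top\epsilon_t\Big\}.$$
Apply Jensen's inequality given $U$. For $t\ge m$, Assumption 3 with the later coefficients set to zero gives $|Q_m[\epsilon_t\mid U]|\le\sum_{s<m}\gamma(t-s)x_s$. Together with (9), this yields
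$$\sum_{t=m}^Ng_t\le Cy_m^2+\sum_{s<m\le t\le N}\gamma(t-s)x_sx_t.$$
By (8), $g_t\ge cx_t^2/2-Cz_t^2$. We obtain the first inequality:
$$\sum_{t=m}^Nx_t^2\le C\Big\{y_m^2+\sum_{t=m}^Nz_t^2+\sum_{s<m\le t\le N}\gamma(t-s)x_sx_t\Big\}. \tag{11}$$

For the second, note that for $t\le T$,
$$\mu_t-Q_tW_t=B_te_t-Q_t\epsilon_t. \tag{12}$$
For $t<T$, (10) and Assumption 3 therefore give
$$|B_te_t|\le z_t+Cx_t+\sum_{s<t}\gamma(t-s)x_s.$$
If (5) holds at $m$, then $y_m\le C\sum_{t=m-L}^{m-1}|B_te_m|$. Also $|e_m-e_t|\le C\sum_{s=t}^{m-1}x_s$ by (10). If $m<L$, use $y_m\le y_0+C\sum_{s<m}x_s$ instead. Shifting the argument of $\gamma$ by at most $L$ changes it by a bounded factor. In both cases,
$$y_m\le C\Big\{\mathbf 1(m<L)\,y_0+\sum_{j=1}^m\gamma(j)(x_{m-j}+z_{m-j})\Big\}. \tag{13}$$

### C.3 Proof of Theorem 5.1

Extend all sequences by zero to negative indices. For $\eta\in(0,1]$, define
$$\|x\|_N^2=\sum_{t\le N}\phi_t^2x_t^2,\qquad \phi_t=e^{-\eta(N-t)}.$$
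Until $\eta$ is chosen, constants do not depend on it. Delaying a sequence by $j$ periods turns $\|\cdot\|_N$ into $\|\cdot\|_{N-j}$.

Multiply (11) by $\lambda_m$ and sum over $0\le m\le N$, where $\lambda_0=\phi_0^2$ and $\lambda_m=\phi_m^2-\phi_{m-1}^2\le2\eta\phi_m^2$ for $m\ge1$. We have
$$\sum_{m\le t}\lambda_m=\phi_t^2,\qquad \sum_{s<m\le t}\lambda_m\le\phi_t^2\min\{1,2\eta(t-s)\}.$$
The Cauchy–Schwarz inequality then gives
$$\|x\|_N^2\le C\Big\{e^{-2\eta N}y_0^2+\eta\|y\|_N^2+\|z\|_N^2+\|x\|_N\sum_{j\ge1}\gamma(j)\min(1,\eta j)\|x\|_{N-j}\Big\}.$$
By (13) and the triangle inequality,
$$\|y\|_N\le C\Big\{e^{-\eta N}y_0+\sum_{j\ge1}\gamma(j)\big(\|x\|_{N-j}+\|z\|_{N-j}\big)\Big\}.$$

Let $*$ denote convolution on the nonnegative integers. Put $h(j)=e^{-\eta j}$ and $w_t=z_t+y_0\mathbf 1(t=0)$, so that $e^{-\eta N}y_0+\|z\|_N\le(h*w)(N)$. For nonnegative numbers, $u^2\le A^2+uB$ implies $u\le A+B$. The last two displays therefore give
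$$\|x\|_N\le C(\gamma*h*w)(N)+\sum_{j\ge1}\kappa(j)\|x\|_{N-j}, \tag{14}$$
where $\kappa(0)=0$ and $\kappa(j)=C\gamma(j)\{\sqrt\eta+\min(1,\eta j)\}$ for $j\ge1$. Let $v=\sum_{k\ge0}\kappa^{*k}$. Induction on $N$ gives
$$x_N\le\|x\|_N\le C(v*\gamma*h*w)(N). \tag{15}$$

*Polynomial memory.* By dominated convergence, we can fix $\eta$ so that $\sum_j\kappa(j)\le1/2$. If $k$ integers sum to $j$, one of them is at least $j/k$. Hence, for $k\ge1$,
$$\kappa^{*k}(j)\le k\,2^{-(k-1)}\sup_{i\ge j/k}\kappa(i)\le Ck^{p+1}2^{-k}\psi(j).$$
Summing over $k$ gives $v\le C\psi$. We also have $h,\gamma\le C\psi$. Splitting the convolution at $j/2$ gives $\psi*\psi\le C\psi$.

*Geometric memory.* Fix $\eta\le\frac12\log(1/\rho)$ so small that $\sum_j\kappa(j)\rho^{-j/2}\le1/2$. Then $v(j)\le2\rho^{j/2}$, so $v,\gamma,h\le Ch$. Set $\psi(j)=e^{-\eta j/2}$.

In both cases, a convolution of at most four of the sequences $v,\gamma,h$ is at most $C\psi$. Since $(\psi*w)(t)=\Psi_t$, (15) gives $x_t\le C\Psi_t$. Substituting (15) into (13) gives $y_t\le C\Psi_t$. Finally, (12) at $t=T$ and (15) give
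$$|\tau_{\rm seq}-\tau|=|\mu_T-Q_TW_T|\le My_T+\sum_{s<T}\gamma(T-s)x_s\le C\Psi_T.$$
This proves (b), and (a) is the case $z=0$. ∎

### C.4 Proof of Proposition 5.2

Call $m<T$ informative if (5) holds at $m$. Inequality (11) holds for all $m$, and (13) holds for informative $m$, both with $z=0$.

Let $G_t$ count the informative dates up to $t$. Put $\phi_t=e^{\eta G_t}$ and $S^2=\sum_{t<T}\phi_t^2x_t^2$. Sum (11) with $N=T-1$ against the increments $\lambda_m$ of $\phi_m^2$, as before. For $m\ge1$, these vanish unless $m$ is informative.

For $j=t-s>0$, we have $\phi_t\le e^{\eta j}\phi_s$ and $\phi_t^2-\phi_s^2\le2\sinh(\eta j)\phi_s\phi_t$. Using (13) and Young's convolution inequality,
$$S^2\le Cy_0^2+CS^2\Big\{\eta\Big(\sum_j\gamma(j)e^{\eta j}\Big)^2+\sum_j\gamma(j)\sinh(\eta j)\Big\}.$$
The braces tend to zero with $\eta$, so $S\le Cy_0$ for a small fixed $\eta$.

Let $m$ be the last informative date, or $0$ if there is none. Then $y_m\le Ce^{-\eta G}y_0$, by (13) when $m>0$. Also $\sum_{t\ge m}x_t\le\sqrt T e^{-\eta G}S$ and $\sum_{s<T}\gamma(T-s)x_s\le Ce^{-\eta G}S$. The claim follows from (10) and (12). ∎

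## Appendix D: Proof of Theorem 6.1

### D.1 Upper Bound

Dropping early periods preserves the assumptions, and $\psi(\lfloor\sqrt n/\log n\rfloor/2)=o(n^{-1/2})$. We may therefore assume $T\le\sqrt n/\log n$. Since $|\hat\tau-\tau|\le4M$, we may also assume that $n$ is large. The bounded case forces each $W_t$ to have dimension at most $M^3$.

Let $\hat P$ be the empirical control distribution, $\hat P^a$ its tilt, and $\hat\mu_t$ the treated sample mean of $W_t$ for $t<T$. Write $a^\top W=\sum_{t<T}a_t^\top W_t$.

We use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For independent random signs $\varsigma_i$ and 1-Lipschitz functions $\varphi_i$ vanishing at zero, the latter states that
$$E\sup_u\Big|\sum_i\varsigma_i\varphi_i(u_i)\Big|\le2E\sup_u\Big|\sum_i\varsigma_iu_i\Big|$$
over any bounded set of vectors $u$. Suppose $\sum_t|a_t|\le C$ on a set $\mathcal A$ containing $a^*$, and $|f|\le M$. Then
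$$E\sup_{a\in\mathcal A}\big|(\hat P-P_0)\{f(e^{a^\top W}-e^{a^{*\top}W})\}\big|\le C\,E\sup_{a\in\mathcal A}\Big|\frac1n\sum_i\varsigma_i(a-a^*)^\top W_i\Big|. \tag{16}$$
On such sets, the denominators of $\hat P^af$ and $P^af$ are bounded away from zero.

*Step 1: the sample matches exist.* Theorem 5.1(b) gives a constant $A$ such that $\sum_t|a_t|\le A$ whenever $\sum_tz_t\le c_0$. Let $\mathcal A=\{a:\sum_t|a_t|\le A+R\}$ and $a^*=0$. By Hoeffding's inequality, the right side of (16) is at most $C\sqrt{\log n/n}$. The bounded-differences inequality and a union bound give an event $\mathcal E$, of probability at least $1-1/n$, on which
$$\max_{t<T}\Big\{\sup_{a\in\mathcal A}|\hat P^aW_t-P^aW_t|+|\hat\mu_t-\mu_t|\Big\}\le\iota:=C\sqrt{\log n/n}.$$
Note that $T\iota\to0$.

Let $Q_t$ now be the *population* control distribution tilted by the *sample* coefficients $\hat a_0,\dots,\hat a_{t-1}$. Define $z_t$ from these distributions. We show by induction that, on $\mathcal E$, each sample match exists and $z_t\le\iota$.

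Suppose this holds before $t$. Continue the coefficient sequence with exact population matches and apply Theorem 5.1(b) and (7). This gives $\sum_{s<t}|\hat a_s|\le A$ and $\mathrm{KL}(P_1\|Q_t)\le M+1$.

Let $H$ be the function in Lemma C.1 for $Q_t$ and $W_t$, and let $\hat H$ be its sample version. Their gradients differ by at most $\iota$ on the ball of radius $R$. Hence $k^\top\nabla\hat H(k)>0$ on its boundary. The convex function $\hat H$ therefore has a minimizer, and all its minimizers lie inside the ball. Thus $\hat a_t$ exists, and $z_t=|\nabla H(\hat a_t)|\le\iota$.

*Step 2: removing the logarithm.* On $\mathcal E$, Theorem 5.1(b) now gives
$$|\hat a_t|\le\bar a_t:=C\{\psi(t)+\iota\},\qquad\sum_t\bar a_t\le C.$$
The deterministic set $\{a:|a_t|\le\bar a_t\text{ for all }t\}$ contains $\hat a$ and all its truncations. On this set, the right side of (16) is at most $Cn^{-1/2}\sum_t\bar a_t\le Cn^{-1/2}$. Hence $E[z_t\mathbf 1_{\mathcal E}]\le Cn^{-1/2}$, and likewise
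$$E\big[|\hat P^{\hat a}W_T-Q_TW_T|\,\mathbf 1_{\mathcal E}\big]\le Cn^{-1/2}.$$
Since $\psi$ is summable,
$$E[\Psi_t\mathbf 1_{\mathcal E}]\le C\{\psi(t)+n^{-1/2}\}. \tag{17}$$

With $\bar Y_T$ the treated sample mean,
$$\hat\tau-\tau=(\bar Y_T-P_1Y_T)-(\hat P^{\hat a}W_T-Q_TW_T)+(\mu_T-Q_TW_T). \tag{18}$$
On $\mathcal E$, the first two terms have expected size at most $Cn^{-1/2}$, and the last is at most $C\Psi_T$. The complement of $\mathcal E$ contributes at most $4M/n$. ∎

### D.2 Lower Bound

Use the pre-treatment model of Section 2, with $U=\theta$ and $W_t=Y_t$. Under $P_1$, $\mathrm{Var}(\theta)=1/18$ and $\mathrm{Var}(Y_t)=2/9$, and the latent divergence is $\log2-1/2$. Let $Y_T(1)$ be an independent fair coin. Define
$$\xi=S+1-(T+2)\theta=(1-2\theta)+\sum_{s<T}(Y_s-\theta).$$
Then $|\xi|\le T+1$ and $E[\xi\mid\theta]=1-2\theta$. Moreover, $P_0[\xi\mid Y_0,\dots,Y_{T-1}]=0$.

Let $\lambda=\min\{\gamma(T),1/(4T+4)\}$. Since $(T+1)\gamma(T)$ is bounded, $\lambda\ge c\gamma(T)$. Consider two models in which $Y_T(0)$, given $\theta$ and the past, is Bernoulli with mean $1/2\pm\lambda\xi$.

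Assumptions 1, 2 and 4 hold in both. Assumption 3 is immediate for $t<T$. Given $\theta$, a tilt changes the mean of $Y_s$ by at most $|a_s|/4$. Therefore
$$|P^a[\epsilon_T\mid\theta]|\le\lambda\sum_{s<T}|a_s|\le\sum_{s<T}\gamma(T-s)|a_s|,$$
and both models belong to $\mathcal M$.

In both models and both groups, the observed $Y_T$ is a fair coin independent of the observed past. The data thus have the same distribution. But $P_1\xi=-1/3$, so $\tau=\pm\lambda/3$. Every estimator has expected absolute error at least $\lambda/3$ in one of the two models.

Finally, take $\lambda=0$ and let the mean of $Y_T(1)$ be either $1/2$ or $1/2+1/(4\sqrt n)$. The KL divergence of the second sample from the first is at most $1/4$. Le Cam's two-point inequality gives the lower bound $cn^{-1/2}$. ∎

## Appendix E: Proof of Theorem 6.2

We keep the notation of Appendix D.1 and work on $\mathcal E$. As there, we may assume $T\le\sqrt n/\log n$. Let $a^\circ$ and $Q_t^\circ$ come from exact population matching, and put $Q^\circ=Q_T^\circ$. The density $\omega=dQ^\circ/dP_0$ is bounded because $\sum_t|a_t^\circ|\le A$. Fix an integer $\ell$ and put $m=T-\ell$, which exceeds $T/2$ for large $n$.

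*Step 1: the coefficients converge.* Under $P^a$, means and covariances of bounded variables are Lipschitz in $a$ for the norm $\sum_t|a_t|$. Strong convexity in Lemma C.1 therefore gives
$$|\hat a_t-a_t^\circ|\le C\Big(\iota+\sum_{s<t}|\hat a_s-a_s^\circ|\Big).$$
Thus $|\hat a_t-a_t^\circ|\le\Delta_t:=\min(C^{t+1}\iota,2\bar a_t)$, where we may take $\Delta_t\ge\iota$. Using the first bound for a fixed number of early periods and the second for the rest shows that $\sum_t\Delta_t\to0$.

Let $\mathcal A^\circ=\{a:|a_t-a_t^\circ|\le\Delta_t\text{ for all }t\}$. For $s\ge m$ and large $n$, $|a_s^\circ|\le C\psi(T/2)\le\iota$. Hence the convex set $\mathcal A^\circ$ contains the coefficient sequences of $Q_m,\dots,Q_T$.

*Step 2: the sampling errors are linear.* On $\mathcal A^\circ$, with $a^*=a^\circ$, the right side of (16) is $o(n^{-1/2})$. It follows that, for $m\le t<T$,
$$Q_{t+1}W_t-\mu_t=\zeta_t+o_p(n^{-1/2}),\qquad \zeta_t:=(\hat\mu_t-\mu_t)-\hat P\{\omega(W_t-Q^\circ W_t)\}.$$
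Likewise, the first two terms of (18) equal $\zeta_T+o_p(n^{-1/2})$, where $\zeta_T$ is defined with $\bar Y_T-P_1Y_T$ as its first term.

*Step 3: the last $\ell$ steps follow a Gaussian recursion.* For $m\le s\le t\le T$, put
$$\Gamma_{ts}=\mathrm{Cov}_{Q^\circ}(\epsilon_t,\epsilon_s),\qquad \Sigma_{ts}=B_t\,\mathrm{Cov}_{Q^\circ}(\theta)\,B_s^\top+\Gamma_{ts}.$$
Bounded moments under $Q^\circ$ and $Q_m^\circ$ differ by $o(1)$. Since $\gamma*\psi\le C\psi$, Assumption 3 gives $|Q_m^\circ[\epsilon_t\mid U]|\le C\psi(t)=o(1)$. Thus $\mathrm{Cov}_{Q^\circ}(\theta,\epsilon_t)=o(1)$ and $\mathrm{Cov}_{Q^\circ}(W_t,W_s)=\Sigma_{ts}+o(1)$.

For $s<t$, tilt $Q_m^\circ$ further by $e^{k^\top W_s}$ with $|k|\le1$. The mean of $\epsilon_t$ becomes $\Gamma_{ts}k+O(|k|^2)+o(1)$. By Assumption 3, its norm is at most $\gamma(t-s)|k|+o(1)$. Letting $|k|\to0$ slowly gives $|\Gamma_{ts}|\le2\gamma(t-s)$ for large $n$.

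By this bound and Lemma C.1, $\Sigma$ is the covariance of a Gaussian model on periods $m,\dots,T$ that satisfies Assumptions 1–4, with constants independent of $\ell$. For a latent gap $e$ and mismatches $v=(v_t)$, define a linear map $\mathcal L$ by
$$\sum_{s=m}^t\Sigma_{ts}a_s=B_te+v_t\quad(m\le t<T),\qquad \mathcal L(e,v)=B_Te-\sum_{s=m}^{T-1}\Sigma_{Ts}a_s .$$
This is the bias in that Gaussian model. Theorem 5.1(b) gives
$$|\mathcal L(e,v)|\le C\Big\{\psi_*(\ell)|e|+\sum_{t=m}^{T-1}\psi_*(T-t)|v_t|\Big\} \tag{19}$$
for a summable sequence $\psi_*$ that does not depend on $\ell$ or $n$.

By (17), $\hat a_s=O_p(n^{-1/2})$ for $s\ge m$. Step 1 then gives
$$Q_{s+1}W_t-Q_sW_t=\Sigma_{ts}\hat a_s+o_p(n^{-1/2}).$$
Also $Q_mW_t-\mu_t=-B_te_m+u_t$, where $u_t=Q_m\epsilon_t$. Summing these increments and using Step 2 and (18), we obtain
$$\hat\tau-\tau=\{\zeta_T+\mathcal L(0,\zeta)\}+\{\mathcal L(e_m,-u)-u_T\}+o_p(n^{-1/2}). \tag{20}$$

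*Step 4: the earlier periods are negligible.* By (17) and Assumption 3,
$$E[|e_m|\mathbf 1_{\mathcal E}]\le Cn^{-1/2},\qquad E[|u_t|\mathbf 1_{\mathcal E}]\le C\psi(t)+Cn^{-1/2}\sum_{j>t-m}\gamma(j).$$
By (19), $\sqrt n$ times the second braces in (20) has expected size on $\mathcal E$ at most
$$C\Big\{\psi_*(\ell)+\sum_{i=0}^{\ell}\psi_*(\ell-i)\sum_{j>i}\gamma(j)\Big\}+o(1).$$
The first term tends to zero as $\ell\to\infty$. Taking $\ell=\ell_n\to\infty$ slowly enough gives
$$\hat\tau-\tau=\zeta_T+\mathcal L(0,\zeta)+o_p(n^{-1/2}).$$

The leading term is the difference of two independent averages of centered i.i.d. variables. By (19), these variables are bounded uniformly in $n$. The treated variable is $Y_T(1)$ plus an affine function of the pre-treatment variables, so its variance is at least $1/M$. Lindeberg's central limit theorem completes the proof. ∎
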